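\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\Or}{\mathcal O}
\newcommand{\cG}{\mathcal G}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\newcommand{\cM}{\mathcal M}
\newcommand{\cN}{\mathcal N}
\newcommand{\cP}{\mathcal P}
\newcommand{\cS}{\mathcal S}
\newcommand{\cE}{\mathcal E}
\newcommand{\loc}{\mathrm{loc}}
\newcommand{\proj}[1]{|#1\rangle\langle #1|}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\title{Quasi-local gauge freedom and efficient learning of\\ Lindbladians and gate sets without trusted control}
\author{Claude}
\date{Autonomous unpublished manuscript}

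\begin{document}
\maketitle

\begin{abstract}
We ask whether an $N$-qubit device can be learned efficiently when none of its operations is trusted. Scalable protocols that tolerate unknown state-preparation-and-measurement (SPAM) noise rely on perfect single-qubit gates. Gate set tomography needs no such gates, but its cost is exponential in $N$ unless one accepts a systematic approximation. We prove that trusted control is unnecessary whenever local crosstalk is below a threshold independent of $N$. The gates may be arbitrary unknown channels or mid-circuit measurements, and the noise may depend on the settings of neighboring qubits. We show that indistinguishable devices always differ by a locality-preserving gauge transformation, and that every device has a canonical quasi-local representative.

We then learn this representative, including an entire local Lindbladian, to local error $\epsilon$ from $\widetilde\Or(\epsilon^{-2-\nu}\log N)$ nonadaptive experiments of depth three. Here $\nu=\Or(1/\log(1/\eta))$ for crosstalk strength $\eta$, and we prove that this order of $\nu$ is optimal. With polynomially many experiments and polynomial classical time, a single gauge transformation brings every learned operation within $\epsilon$ of the true one in the $N$-qubit diamond norm. The learned model then predicts the full outcome distribution of every adaptive circuit of polynomial length.
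\end{abstract}

\tableofcontents

\section{Introduction}

A model of a quantum device must be inferred from experiments run on that same device. The states, gates and measurements used as probes have errors of their own, and these are often known no better than the dynamics under study.

With ideal probes, a bounded-degree local Lindbladian on $N$ qubits can be learned efficiently \cite{arad,mobus,lewis}. Flammia, Sinha and Tong \cite{fst} determined which of its coefficients remain learnable when state preparation and measurement (SPAM) are unknown but single-qubit gates are perfect. The obstruction is gauge freedom. For an invertible map $\cS$, the replacement
\begin{equation}
\rho\mapsto\cS[\rho],\qquad \cL\mapsto\cS\cL\cS^{-1},\qquad E\mapsto(\cS^{-1})^\dagger[E]
\end{equation}
of states, generator and measurement effects changes no outcome probability. Perfect single-qubit gates force $\cS$ to be diagonal in the Pauli basis. They also allow twirling, which reduces SPAM noise to scalar prefactors. Ref.~\cite{fst} leaves open what happens when these gates are uncertain too.

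On hardware, the pulse that selects a basis on one qubit has its own error and disturbs nearby qubits. Twirling is then biased, and the bias does not shrink with more data. Gate set tomography (GST) avoids this by estimating all operations together, up to an arbitrary gauge \cite{merkel,lgst,gst}. However, it inverts a $4^N\times4^N$ matrix whose condition number is typically exponential in $N$ at a constant error rate. Running GST separately on small patches is not enough either. A patch is not a closed system, so each estimate is biased and comes in its own gauge. This leads to the following question.

\begin{quote}
\emph{If no operation is trusted and every qubit suffers a constant rate of noise and crosstalk, can the whole device be learned up to gauge, to arbitrary accuracy, with polynomial resources?}
\end{quote}

\subsection{Our results}

We show that it can. The qubits lie on a known bounded-degree graph. Each operation applies arbitrary unknown channels to disjoint cells of a few qubits, as selected by classical settings. While it does so, every connected set $Z$ of qubits may suffer crosstalk of strength $\eta^{|Z|}$, which may be coherent, dissipative and setting dependent. We assume that $\eta$ is below a constant threshold, and that the preparations and measurements of each qubit would be informationally complete without crosstalk. The device may also evolve under a local Lindbladian, which need not be weak. Definitions~\ref{def:operation} and~\ref{def:device} give the precise model.

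\paragraph{Gauge freedom and identifiability.}
Without trusted control, any product of single-qubit rotations is an admissible gauge transformation. Even the diagonal dissipative coefficients, which are invariant in the setting of Ref.~\cite{fst}, can then change. The object to learn is therefore the gauge orbit. Our first result shows that the orbit can be described locally.

\begin{theorem}[Quasi-local gauge freedom, informal version of Theorem~\ref{thm:gauge}]
Two devices that agree on all experiments of depth three agree on all experiments. They are then related by a unique gauge transformation, which maps local superoperators to local superoperators up to exponentially small tails. Every device has a canonical gauge in which its operations are described by exponentially decaying local parameters, and these parameters form a complete set of gauge invariants.
\end{theorem}

\paragraph{Efficient learning up to gauge.}
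The protocol prepares with random settings, applies at most one layer or one short evolution, and measures with random settings. It needs no description of the intended gates and no pulses during the evolution.

\begin{theorem}[Learning without trusted control, informal version of Theorems~\ref{thm:gates} and~\ref{thm:lindblad} and Corollary~\ref{cor:predict}]
There is an exponent $\nu=\Or(1/\log(1/\eta))$ for which the following hold with probability at least $1-\delta$.
\begin{enumerate}
\item All canonical parameters of the preparation, measurement, gates and Lindbladian are learned to error $\epsilon$ from $\widetilde\Or(\epsilon^{-2-\nu}\log(N/\delta))$ experiments.
\item From $\widetilde\Or((NT/\epsilon)^{2+\nu}\log(1/\delta))$ experiments one obtains a model that, after one common gauge transformation, is within $\epsilon/T$ of every true operation in diamond norm. It predicts every adaptive experiment of length $T$ to $\ell_1$ error $\epsilon$.
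\end{enumerate}
In both cases the classical running time is at most $\Or(N)$ times the stated bound.
\end{theorem}

The algorithm performs linear-inversion GST on every patch of size $\Or(\log(1/\epsilon))$ and computes the cumulants of each patch estimate. It then combines these cumulants by inclusion--exclusion, which cancels the biases of the patches and the mismatch between their gauges. The global guarantee requires a further idea, because the canonical gauge is exponentially ill conditioned. We show that conjugating a \emph{local} map by this gauge costs only a local factor. We then write every estimation error as local maps placed before and after the true channel.

\paragraph{Optimality of the accuracy exponent.}
The excess $\nu$ over the usual exponent $2$ cannot be removed for this class of devices.

\begin{theorem}[Optimal exponent, informal version of Theorem~\ref{thm:lower}]
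Any protocol that predicts outcome distributions to error $\epsilon$ needs $\epsilon^{-2-\Omega(1/\log(1/\eta))}$ experiments, even for $N=\Or(\log(1/\epsilon))$ and with trusted gates and measurements.
\end{theorem}

As in linear-inversion GST, our model preserves trace and Hermiticity but need not be completely positive. It is computed efficiently, but we do not claim that its predictions for deep circuits can be evaluated efficiently. We have not optimized the threshold.

\subsection{Related work on trusted control and scalability}

Table~\ref{tab:compare} compares the closest results. To our knowledge, no earlier protocol provably reaches arbitrary accuracy in polynomial time for general local noise of constant strength without a trusted operation.

\begin{table}[t]
\centering\small
\begin{tabular}{lllll}
\toprule
\textbf{Work}&\textbf{Trusted}&\textbf{Model}&\textbf{Scalable}&\textbf{What is learned}\\
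\midrule
Refs.~\cite{arad,mobus,lewis}&SPAM&Local Lindbladian&Yes&All coefficients\\
Flammia \emph{et al.}~\cite{fst}&1-qubit gates&Local Lindbladian&Yes&Invariant coefficients\\
Chen \emph{et al.}~\cite{chenself}&1-qubit gates&Pauli noise&Yes&Gauge orbit\\
GST \cite{lgst,gst}&Nothing&General&No&Gauge orbit\\
Miller \emph{et al.}~\cite{miller}&Nothing&Sparse errors&Yes&Rates to first order\\
\emph{This work}&Nothing&Weak local crosstalk&Yes&Gauge orbit\\
\bottomrule
\end{tabular}
\caption{Trusted operations and guarantees. ``Scalable'' means a cost polynomial in $N$.}
\label{tab:compare}
\end{table}

\paragraph{Unknown SPAM with trusted control.}
Pauli-noise learnability was characterized in Ref.~\cite{chenpauli}, and Ref.~\cite{chenself} gave efficient self-consistent protocols. Refs.~\cite{sinha} and~\cite{fst} classify Lindbladian coefficients under trusted multiqubit and single-qubit control, respectively. Xu, Liu and Chen \cite{xu} characterize learnable parameter combinations of channels and Lindbladians, assuming noiseless single-qubit Clifford gates. Our SPAM assumption is incomparable with that of Ref.~\cite{fst}. That work allows arbitrary correlations in a fixed SPAM noise. We need weak local correlations, but they may depend on the settings.

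\paragraph{No trusted control.}
Our canonical gauge is the usual gauge of linear-inversion GST \cite{lgst,gst}. Our contribution is to prove that it is quasi-local, locally computable and stable. Linearized GST \cite{miller} scales to many qubits through a first-order approximation. That approximation requires the total error in a circuit to be small, which fails at a constant error rate as $N$ grows. Ref.~\cite{govia} combines two-qubit GST estimates through a pairwise ansatz and tests the result on three qubits.

\paragraph{Reconstruction from local data.}
Cumulants were used to approximate readout noise in Ref.~\cite{hamilton}. Liu and Wild \cite{liuwild} reconstruct channels with decaying correlations from trusted local tomography. We borrow randomized snapshots from classical shadows \cite{shadows} and inclusion--exclusion over patches from numerical linked-cluster expansions \cite{nlce}. Cluster expansions were applied to Hamiltonian learning in Ref.~\cite{hkt}. Our convergence proofs use classical results on polymer models \cite{kp,fv,penrose} and heaps of pieces \cite{cf,viennot}.

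\section{Preliminaries}
\label{sec:prelim}

A \emph{map} is a complex-linear map between the operators of two finite-dimensional systems. We write composition as juxtaposition, and $\|\cdot\|$ is the diamond norm. This norm is submultiplicative under composition, multiplicative under tensor products, and equal to $1$ on channels. A map $\Phi$ is \emph{trace preserving} (TP) if $\Tr\circ\Phi=\Tr$, and \emph{trace annihilating} (TA) if $\Tr\circ\Phi=0$.

Let $V$ be a finite set of sites, each with an input and an output system, possibly trivial. A \emph{map on} $X\subseteq V$ takes the inputs of $X$ to the outputs of $X$. A map on $\varnothing$ is a scalar. The \emph{marginal} $\Phi|_A$ is obtained by feeding maximally mixed states into the sites outside $A$ and tracing out their outputs. The \emph{cumulants} $\kappa_X(\Phi)$ of a TP map are defined recursively by
\begin{equation}
\label{eq:cumulants}
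\Phi|_A=\sum_{\pi\text{ partition of }A}\ \bigotimes_{X\in\pi}\kappa_X(\Phi).
\end{equation}

It is convenient to write this relation as an exponential. Let $\mathfrak A$ be the direct sum, over $A\subseteq V$, of the spaces of maps on $A$, normed by the sum of the norms. Define the product of maps on $A$ and $A'$ to be their tensor product if $A\cap A'=\varnothing$, and zero otherwise. Then $\mathfrak A$ is a commutative Banach algebra, and elements with no scalar part are nilpotent. For a map $\Phi$ on $B$, put $J(\Phi)=\sum_{A\subseteq B}\Phi|_A$. We have
\begin{equation}
\label{eq:J}
\|J(\Phi)\|\le2^{|B|}\|\Phi\|,\qquad J(\Phi\otimes\Phi')=J(\Phi)J(\Phi'),\qquad J(\Phi)=\exp\Big(\sum_X\kappa_X(\Phi)\Big),
\end{equation}
where the last identity is for TP maps. Consequently, the cumulants of a tensor product of two TP maps are those of the factors, and they vanish on sets that meet both factors. Since $\Tr\circ\Phi$ is a product over sites, $\kappa_X(\Phi)$ is TP for $|X|=1$ and TA for $|X|\ge2$.

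We also use the standard bound that a graph of degree at most $\Delta$ has at most $(e\Delta)^n$ connected sets of size $n$ containing a given vertex.

\section{Problem setup}

The qubits are the vertices $[N]$ of a known connected graph of degree at most $\mathsf d$. Fix constants $\mathsf k$, $\mathsf q\ge6$ and $r>0$. Unless stated otherwise, all constants depend only on $\mathsf k,\mathsf d,\mathsf q,r$, and an unnumbered $C$ may change from line to line. The learner knows these parameters and the crosstalk bound $\eta$.

\begin{definition}[Operation with crosstalk $\eta$]
\label{def:operation}
An \emph{operation} has a known partition $V$ of $[N]$ into \emph{cells} of at most $\mathsf k$ qubits. At location $i$ it receives qubit $i$ and a classical setting, and it returns qubit $i$ and a classical outcome. Settings and outcomes take at most $\mathsf q$ values and are read and written in the computational basis. The operation is a channel of the form
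\begin{equation}
\label{eq:operation}
\cG=\Big(\bigotimes_{v\in V}\mathcal A_v\Big)\,
\mathrm{T}\!\exp\bigg(\int_0^1\Big[\sum_{v\in V}\mathcal H_v(u)+\sum_Z\cE_Z(u)\Big]du\bigg)
\Big(\bigotimes_{v\in V}\mathcal B_v\Big).
\end{equation}
The time-ordered evolution acts on a finite-dimensional workspace at each location, and its generator is piecewise continuous. The channels $\mathcal A_v,\mathcal B_v$ and the Lindbladians $\mathcal H_v(u)$ act within the cell $v$ and are otherwise arbitrary. Further channels on cells may be inserted at finitely many times. The sum over $Z$ runs over nonempty connected sets of qubits, and the \emph{crosstalk term} $\cE_Z(u)$ is a TA map on the workspace of $Z$ with
\[
\|\cE_Z(u)\|\le\eta^{|Z|}.
\]
\end{definition}

One operation describes exponentially many parallel gate configurations, one for each string of settings. The workspace can hold a copy of the settings, so the crosstalk can depend on them. The definition covers, for example, a layer of gates followed by $\exp(\sum_Z\cE_Z)$, where the gate-dependent error generators have $|Z|\le\mathsf k$ and norm at most $\eta^{\mathsf k}$. It also covers noisy resets and mid-circuit measurements.

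A \emph{preparation} $\cG_{\rm p}$ is an operation with single-qubit cells, no qubit inputs, no outcomes, and settings in $\Sigma=\{x,y,z\}\times\{\pm\}$. It produces an unknown state $\rho_\sigma$ for each $\sigma\in\Sigma^N$. A \emph{measurement} $\cG_{\rm m}$ has single-qubit cells, no qubit outputs, settings in $\{x,y,z\}$ and outcomes in $\{\pm\}$. Its unknown effects $E_\sigma$ are indexed by the string $\sigma\in\Sigma^N$ of settings and outcomes. Let $\psi_{\sigma_i}$ be the Pauli eigenprojector labeled by $\sigma_i$, and put $D_\sigma=\bigotimes_i(3\psi_{\sigma_i}-I)$. The \emph{frames} are the TP maps
\begin{equation}
\cP[A]=3^{-N}\sum_\sigma\Tr[D_\sigma A]\,\rho_\sigma,\qquad
\cM[A]=3^{-N}\sum_\sigma\Tr[E_\sigma A]\,D_\sigma.
\end{equation}
Both are the identity for ideal SPAM. When all crosstalk terms are set to zero, they become products $\bigotimes_i\cP_i$ and $\bigotimes_i\cM_i$ of TP maps.

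\begin{definition}[Device]
\label{def:device}
A \emph{device with crosstalk $\eta$} consists of a preparation, a measurement and at most $\mathsf q$ further operations, called \emph{layers}, all with crosstalk $\eta$. We assume \emph{local visibility}:
\[
\|\cP_i^{-1}\|\le1/r,\qquad\|\cM_i^{-1}\|\le1/r\qquad\text{for every }i.
\]
The device can also apply $e^{t\cL}$ for any $t\ge0$. Here $\cL=\sum_Z\cL_Z$ is an unknown Lindbladian whose terms are TA maps of norm at most $1$ on connected sets of at most $\mathsf k$ qubits.
\end{definition}

The Lindbladians of Ref.~\cite{fst} have this form after rescaling time by a constant, if qubits that share an interaction patch are joined by an edge.

An \emph{experiment} consists of one preparation, finitely many layers and evolutions, and a final measurement. Each choice may depend on earlier outcomes. Its \emph{length} is the number of operations plus the evolution time, maximized over outcomes. It is \emph{short} if it contains at most one layer or evolution.

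When discussing an operation, we take its cells as the sites of Section~\ref{sec:prelim}. Two cells are adjacent if they contain adjacent qubits, so the cell graph has degree at most $\mathsf{kd}$. For $X\subseteq V$, let $\ell(X)\ge|X|$ be the size of a smallest connected set of cells containing $X$.

\section{Gauge transformations and quasi-local gauge freedom}

This section defines a canonical gauge in terms of observable quantities. We then prove that it is quasi-local and use it to classify indistinguishable devices.

\subsection{The canonical gauge}

A \emph{gauge transformation} is an invertible, Hermiticity-preserving TP map $\cS$ on the $N$ qubits. It sends each operation $\cG$ to $\cS\cG\cS^{-1}$, and $\cL$ to $\cS\cL\cS^{-1}$. Throughout, maps on qubits act as the identity on classical registers, and they are omitted on a side of $\cG$ that has no qubits. We will see that the frames are invertible. Define the \emph{data maps} and the \emph{canonical form} by
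\begin{equation}
\label{eq:canonical}
\cK=\cM\cP,\qquad\cK_\cG=\cM\cG\cP,\qquad
\widetilde\cG=\cM\cG\cM^{-1}=\cK_\cG\cK^{-1},\qquad\widetilde\cL=\cM\cL\cM^{-1}.
\end{equation}

The data maps are observable. Run the preparation, a layer $\cG$ and the measurement with uniformly random settings. Let $\sigma$ be the preparation setting, $a$ and $o$ the setting and outcome of the layer, and $\sigma'$ the settings and outcomes of the measurement. If the layer has $q_i$ settings at location $i$, define the \emph{snapshot}
\[
\mathcal Y_i[A]=2q_i\,\Tr\big[(D_{\sigma_i}\otimes\proj{a_i})A\big]\;D_{\sigma'_i}\otimes\proj{o_i}.
\]
The Born rule gives $\mathbb E\bigotimes_i\mathcal Y_i=\cK_\cG$. Each $\mathcal Y_i$ has marginal $1$ on the empty set, because $\Tr D_{\sigma_i}=\Tr D_{\sigma'_i}=1$. Hence, for every set $B$ of cells,
\begin{equation}
\label{eq:snapshot}
\mathbb E\bigotimes_{v\in B}\bigotimes_{i\in v}\mathcal Y_i=\cK_\cG|_B.
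\end{equation}
Omitting the layer gives $\cK|_B$. The same layer-free experiment gives $\cK_\cG|_B$ for $\cG=\cG_{\rm p}$ and $\cG=\cG_{\rm m}$. In these two cases $a$ and $o$ refer to that operation, and we drop the factor $2D_{\sigma_i}$ or $D_{\sigma'_i}$, respectively.

Linear-inversion GST on a patch $B$, with unlimited data, returns
\begin{equation}
\label{eq:patch}
\cG^{[B]}=(\cK_\cG|_B)\,(\cK|_B)^{-1}.
\end{equation}
We have $\cG^{[V]}=\widetilde\cG$. For smaller $B$, the map $\cG^{[B]}$ is in general not a marginal of $\widetilde\cG$.

\subsection{Dilute maps}

We control these objects through a class of maps that is closed under every step in Eqs.~\eqref{eq:canonical} and~\eqref{eq:patch}.

\begin{definition}[Dilute map]
Let $s\ge1$, and let $\phi=\bigotimes_v\phi_v$ be a product of TP maps, called the \emph{background}. A map $\Phi$ on $V$ is \emph{$s$-dilute around $\phi$} if there are TA maps $W_X$ on the nonempty sets $X\subseteq V$ such that
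\begin{equation}
\label{eq:dilute}
\Phi=\sum_F\ \bigotimes_{X\in F}W_X\otimes\bigotimes_{v\notin\cup F}\phi_v,
\qquad\max_v\sum_{X\ni v}s^{|X|}\|W_X\|\le1.
\end{equation}
Here $F$ runs over all families of pairwise disjoint nonempty sets, including the empty family.
\end{definition}

A dilute map is TP. If $\|\phi_v\|\le b$ for all $v$, with $b\ge1$, then $\|\Phi\|\le b^{|V|}\prod_X(1+\|W_X\|)\le(eb)^{|V|}$. The next two lemmas are proved in Appendix~\ref{app:dilute}.

\begin{lemma}[Operations are dilute]
\label{lem:dyson}
Let $\eta\le(4e^2\mathsf{kd}s)^{-1}$. The map in Eq.~\eqref{eq:operation} is $s$-dilute around its crosstalk-free version. This holds for arbitrary complex TA terms with $\|\cE_Z(u)\|\le\eta^{|Z|}$, whether or not the result is a channel.
\end{lemma}

\begin{lemma}[Closure properties]
\label{lem:closure}
Let $b,s\ge1$. Suppose that $\Phi$ and $\Phi'$ are $4eb^2s$-dilute around $\phi$ and $\phi'$, with $\|\phi_v\|,\|\phi'_v\|\le b$. In (c) and (d), suppose also that $\|\phi_v^{-1}\|\le b$.
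\begin{enumerate}
\item[(a)] The composition $\Phi'\Phi$ is $s$-dilute around $\phi'\phi$.
\item[(b)] Every marginal $\Phi|_B$ is $s$-dilute around $\bigotimes_{v\in B}\phi_v$. Its weights can be taken to be $\kappa_X(\Phi)$ for $|X|\ge2$, and $\kappa_{\{v\}}(\Phi)-\phi_v$ for single sites.
\item[(c)] The map $\Phi$ is invertible, and $\Phi^{-1}$ is $s$-dilute around $\phi^{-1}$.
\item[(d)] If $\cN$ acts only on the sites in $X$ and on auxiliary registers, then $\Phi\cN\Phi^{-1}$ and $\Phi^{-1}\cN\Phi$ have norm at most $(eb)^{2|X|}\|\cN\|$.
\end{enumerate}
\end{lemma}

\begin{proposition}[Bounds independent of system size]
\label{prop:uniform}
There are constants $\eta_0\in(0,1)$ and $C_0\ge1$ such that the following hold for arbitrary complex TA crosstalk terms with $\|\cE_Z(u)\|\le\eta_0^{|Z|}$. The frames and all $\cK|_B$ are invertible. For every operation $\cG$ and all $v\in B\subseteq V$,
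\begin{equation}
\label{eq:uniform}
\big\|\cK_\cG|_B\big\|\le C_0^{|B|},\qquad\big\|(\cK|_B)^{-1}\big\|\le C_0^{|B|},\qquad\sum_{X\ni v}\big\|\kappa_X(\cG^{[B]})\big\|\le C_0.
\end{equation}
Moreover, let $\cS$ be $\cM$, $\cM^{-1}$ or $\cM'^{-1}\cM$, where $\cM'$ is the frame of a second such device. Then every map $\cN$ acting only on the cells in $X$ satisfies
\begin{equation}
\label{eq:conjugation}
\|\cS\cN\cS^{-1}\|\le C_0^{|X|}\|\cN\|.
\end{equation}
\end{proposition}

\begin{proof}
The preparation and measurement have single-qubit cells, so they are also operations for the partition $V$ of $\cG$. The frame $\cP$ is $\cG_{\rm p}$ preceded on each qubit by $A\mapsto\frac13\sum_{\sigma\in\Sigma}\Tr[D_\sigma A]\proj\sigma$. To obtain $\cM$, append two copies of a uniformly random setting to each qubit and apply $\cG_{\rm m}$ using one copy. Then map each pair $\sigma$ of setting and outcome to $D_\sigma$. These auxiliary maps are TP products with bounded norm per site, so they are $s$-dilute for every $s$. Tensoring with the identity on classical registers also preserves diluteness.

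Now apply Lemma~\ref{lem:closure} in the following order. Part (a) gives the frames and the data maps, part (b) their marginals, and part (c) the required inverses. Part (a) then gives $\cG^{[B]}$ and $\cM'^{-1}\cM$. Finally, part (b) bounds the cumulants of $\cG^{[B]}$, and part (d) gives Eq.~\eqref{eq:conjugation}.

On each cell, every background that occurs is composed of a bounded number of channels, auxiliary maps and inverses of single-qubit frames. Local visibility therefore provides one constant $b$ for all steps. There are a bounded number of steps, and each loses a constant factor in $s$. By Lemma~\ref{lem:dyson}, a small enough constant $\eta_0$ makes every step valid and every resulting map $1$-dilute. The bounds in Eq.~\eqref{eq:uniform} follow.
\end{proof}

\subsection{Locality of the gauge freedom}

For $\varnothing\ne X\subseteq Y\subseteq V$, define
\begin{equation}
\label{eq:mobius}
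f_{X,Y}=\sum_{X\subseteq B\subseteq Y}(-1)^{|Y\setminus B|}\kappa_X(\cG^{[B]}),
\qquad\text{so that}\qquad
\kappa_X(\widetilde\cG)=\sum_{Y\supseteq X}f_{X,Y}
\end{equation}
by M\"obius inversion. The term $f_{X,Y}$ depends only on data from the patch $Y$. The next lemma shows that large or widely spread patches contribute little.

\begin{lemma}[Linked-cluster bound]
\label{lem:linked}
Let $C_1=12e\mathsf{kd}C_0/\eta_0$. Suppose that $s\ge1$ and $C_1s\eta\le1/2$. Then, for every cell $v$ and integer $w\ge1$,
\begin{equation}
\label{eq:tail}
\sum_{X\ni v}\ \sum_{Y\supseteq X,\ \ell(Y)>w}s^{\ell(X)}\|f_{X,Y}\|\le(C_1s\eta)^{w+1}.
\end{equation}
This also holds for complex TA crosstalk terms.
\end{lemma}

\begin{proof}
Fix $X\subseteq Y$ with $|Y|\ge2$, and put $R=\eta_0/\eta$. Replace $\cE_Z$ by $z_Z\cE_Z$ in the preparation, the measurement and $\cG$. By Proposition~\ref{prop:uniform}, $f_{X,Y}$ is holomorphic on the polydisc $|z_Z|<R^{|Z|}$, where its norm is at most $C_02^{|Y|}$.

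We first determine which monomials occur in its Taylor series. Let $\mathcal Z$ index the variables of a monomial, and set all other variables to zero. Link two cells if they meet a common $Z\in\mathcal Z$. Suppose that $Y$ is not contained in one linked component. Then there is a partition $V=V_1\sqcup V_2$, with both parts meeting $Y$, across which $\cK$ and $\cK_\cG$ factorize into TP maps. It follows that
\[
\cG^{[B]}=\cG^{[B\cap V_1]}\otimes\cG^{[B\cap V_2]}.
\]
If $X$ meets both parts, every cumulant in the definition of $f_{X,Y}$ vanishes. Otherwise, say $X\subseteq V_1$, and choose $y\in Y\cap V_2$. The cumulant $\kappa_X(\cG^{[B]})$ does not depend on whether $y\in B$, so the terms cancel in pairs. In either case the monomial has coefficient zero.

For a monomial that does occur, $Y$ therefore lies in one linked component. This component is connected in the cell graph. It has at least two cells, so each of its cells meets some $Z\in\mathcal Z$. Hence $\sum_{Z\in\mathcal Z}|Z|\ge\ell(Y)$. After substituting $z_Z=z^{|Z|}$, the function $f_{X,Y}$ is holomorphic for $|z|<R$ and vanishes to order at least $\ell(Y)$ at the origin. The Schwarz lemma at $z=1$ gives
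\[
\|f_{X,Y}\|\le C_0(2\eta/\eta_0)^{\ell(Y)}.
\]
At most $(3e\mathsf{kd})^n$ pairs satisfy $v\in X\subseteq Y$ and $\ell(Y)=n$. With $x=6e\mathsf{kd}s\eta/\eta_0\le1/4$, the sum in Eq.~\eqref{eq:tail} is thus at most $C_0\sum_{n>w}x^n\le(2C_0x)^{w+1}$.
\end{proof}

\begin{theorem}[Quasi-local gauge freedom]
\label{thm:gauge}
Consider two devices with the same graph, cells and classical alphabets, and with crosstalk $\eta\le1/(2C_1)$.
\begin{enumerate}
\item The following are equivalent: the devices agree on all experiments; they agree on all short experiments; their canonical forms coincide; they are related by a gauge transformation. That transformation is necessarily $\cM'^{-1}\cM$.
\item Let $\cS$ be $\cM$ or $\cM'^{-1}\cM$, and let $\cN$ act on a set $X$ of qubits. For every integer $n\ge0$, the map $\cS\cN\cS^{-1}$ is within $2C_0^{|X|}(\eta/\eta_0)^{n+1}\|\cN\|$ of a map acting within distance $n$ of $X$.
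\item For every operation, cell $v$ and integer $w\ge1$,
\[
\sum_{X\ni v,\ \ell(X)>w}\|\kappa_X(\widetilde\cG)\|\le(C_1\eta)^{w+1}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Given the invertibility of the frames, part~1 is the standard argument of linear-inversion GST. Short experiments determine the data maps, by Eq.~\eqref{eq:snapshot} with $B=V$. They therefore determine every $\widetilde\cG$ and $e^{t\widetilde\cL}$. If the canonical forms coincide, then $\cM'^{-1}\cM$ carries the first device to the second. A gauge transformation cancels between consecutive steps of an experiment, so it preserves all outcome probabilities. It also sends $\cM$ to $\cM'=\cM\cS^{-1}$, which gives uniqueness.

For part~2, use single-qubit cells and introduce the variables $z_Z$ in both measurements. If only the variables indexed by $\mathcal Z$ are nonzero, then $\cS$ factorizes over the linked components. Thus $\cS\cN\cS^{-1}$ acts only on components that meet $X$, and these lie within distance $\sum_{Z\in\mathcal Z}|Z|$ of $X$. With $z_Z=z^{|Z|}$, the coefficient of $z^j$ therefore acts within distance $j$ of $X$. By Eq.~\eqref{eq:conjugation} and Cauchy's estimate, its norm is at most $C_0^{|X|}(\eta/\eta_0)^j\|\cN\|$. Summing over $j>n$ proves the claim.

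Part~3 follows from Eq.~\eqref{eq:mobius} and Lemma~\ref{lem:linked} with $s=1$.
\end{proof}

\section{Efficient learning up to gauge}

We first show that local accuracy in the canonical gauge implies global accuracy. We then estimate the canonical parameters of the operations and of the Lindbladian. The input and output of a cell have dimension at most $\mathsf D=(2\mathsf q)^{\mathsf k}$. From now on, fix
\begin{equation}
s=(\mathsf DC_0)^2,\qquad\eta_*=(2C_1s)^{-2}.
\end{equation}
For a family $\kappa=(\kappa_X)$ of maps on the nonempty sets of cells, define the \emph{local norm}
\[
\|\kappa\|_\loc=\max_v\sum_{X\ni v}s^{\ell(X)}\|\kappa_X\|.
\]

\subsection{From local error to diamond-norm error}

The norm of $\cM^{-1}$ can be exponential in $N$, even for independent readout errors. The following bound does not involve it.

\begin{lemma}[Stability]
\label{lem:stability}
Let $\cG$ be an operation of a device with $\eta\le\eta_0$. For any family $\widehat\kappa$, define
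\begin{equation}
\label{eq:model}
\widehat\cG=\sum_{\pi\text{ partition of }V}\ \bigotimes_{X\in\pi}\widehat\kappa_X.
\end{equation}
If $\|\widehat\kappa-\kappa(\widetilde\cG)\|_\loc\le\epsilon$, then $\|\cM^{-1}\widehat\cG\cM-\cG\|\le e^{N\epsilon}-1$.
\end{lemma}

\begin{proof}
Put $\Delta_X=\widehat\kappa_X-\kappa_X(\widetilde\cG)$. Expanding Eq.~\eqref{eq:model} and using Eq.~\eqref{eq:cumulants} gives
\begin{equation}
\label{eq:difference}
\widehat\cG-\widetilde\cG=\sum_{F\ne\varnothing}\Big(\bigotimes_{X\in F}\Delta_X\Big)\otimes\widetilde\cG|_{V\setminus\cup F},
\end{equation}
where $F$ runs over disjoint families. Fix one term, and write $U=\cup F$ and $\Delta=\bigotimes_{X\in F}\Delta_X$. Let $|j\rangle$ be the computational basis of the input of $U$, whose dimension is $d_U\le\mathsf D^{|U|}$. Define maps on the input and on the output of $U$ by
\[
\cN^{\rm in}_{jk}[A]=\langle j|A|k\rangle\,I/d_U,\qquad
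\cN^{\rm out}_{jk}[A]=\Tr[A]\,\Delta\big[|j\rangle\langle k|\big].
\]
Their norms are at most $1$ and $\|\Delta\|$, respectively. By the definition of a marginal,
\[
\Delta\otimes\widetilde\cG|_{V\setminus U}=\sum_{j,k}\cN^{\rm out}_{jk}\,\widetilde\cG\,\cN^{\rm in}_{jk}.
\]
Since $\widetilde\cG=\cM\cG\cM^{-1}$, we obtain
\[
\cM^{-1}\big(\Delta\otimes\widetilde\cG|_{V\setminus U}\big)\cM
=\sum_{j,k}\big(\cM^{-1}\cN^{\rm out}_{jk}\cM\big)\,\cG\,\big(\cM^{-1}\cN^{\rm in}_{jk}\cM\big).
\]
The middle factor is a channel and has norm $1$. By Eq.~\eqref{eq:conjugation}, the sum has norm at most $d_U^2C_0^{2|U|}\|\Delta\|\le\prod_{X\in F}s^{|X|}\|\Delta_X\|$. Summing over $F$ in Eq.~\eqref{eq:difference} gives at most
\[
\prod_X\big(1+s^{|X|}\|\Delta_X\|\big)-1\le e^{N\epsilon}-1.\qedhere
\]
\end{proof}

\subsection{Learning the gate set}

For each operation $\cG$, including the preparation and the measurement, the algorithm takes a cutoff $w$ and proceeds as follows.
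\begin{enumerate}
\item Run short experiments with uniformly random settings, with and without the layer.
\item For every $B$ with $\ell(B)\le w$, average the snapshots to estimate $\cK_\cG|_B$ and $\cK|_B$. Make each average $\Phi$ trace preserving by adding the map $A\mapsto(\Tr A-\Tr\,\Phi[A])\,\omega$, where $\omega$ is the maximally mixed output state.
\item Insert these estimates into Eq.~\eqref{eq:patch} to obtain $\widehat\cG^{[B]}$, and then into Eq.~\eqref{eq:mobius} to obtain $\widehat f_{X,Y}$ for $\ell(Y)\le w$. Report failure if a required inverse does not exist.
\item Return $\widehat\kappa_X=\sum_{Y\supseteq X,\,\ell(Y)\le w}\widehat f_{X,Y}$.
\end{enumerate}
At most $NC^w$ of the $\widehat\kappa_X$ are nonzero, and they specify the model $\widehat\cG$ through Eq.~\eqref{eq:model}. Each $\widehat f_{X,Y}$ is TP if $|Y|=1$ and TA otherwise, so $\widehat\cG$ is TP. It also preserves Hermiticity and treats settings and outcomes classically, since every step does.

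\begin{theorem}[Learning a gate set]
\label{thm:gates}
There is a constant $c_*$ with the following property. Let $0<\eta\le\eta_*$, $\nu=c_*/\log(1/\eta)$ and $0<\epsilon,\delta\le1/2$. For every device with crosstalk $\eta$, the algorithm uses $\Or(\epsilon^{-2-\nu}\log(N/\delta))$ nonadaptive short experiments and $\Or(N\epsilon^{-2-\nu}\log(N/\delta))$ arithmetic operations. With probability at least $1-\delta$, every operation satisfies
\[
\|\widehat\kappa-\kappa(\widetilde\cG)\|_\loc\le\epsilon
\qquad\text{and}\qquad
\|\cM^{-1}\widehat\cG\cM-\cG\|\le e^{N\epsilon}-1.
\]
\end{theorem}

\begin{proof}
We bound the sampling error, propagate it through the algorithm, and then choose $w$.

There are at most $NC^w$ sets $B$ with $\ell(B)\le w$, and each has $|B|\le w$. In the basis of matrix units, a snapshot on $B$ has at most $C^w$ entries, each of magnitude at most $C^w$. The diamond norm is bounded by the sum of the magnitudes of the entries. The correction in step~2 at most doubles the error, because the true marginals are TP. By Eq.~\eqref{eq:snapshot}, Hoeffding's inequality and a union bound,
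\begin{equation}
\label{eq:shots}
C^w\xi^{-2}\log(N/\delta)
\end{equation}
experiments therefore give all estimates in step~2 to error $\xi$, with probability at least $1-\delta$. We condition on this event, and suppose that $C_2^w\xi\le1$ for a sufficiently large constant $C_2$.

By Eq.~\eqref{eq:uniform} and a Neumann series, the empirical inverses exist and $\|\widehat\cG^{[B]}-\cG^{[B]}\|\le C^w\xi$. To pass to cumulants, work in $\mathfrak A$ with $m=J(\cG^{[B]})$ and $\widehat m=J(\widehat\cG^{[B]})$. Equations~\eqref{eq:J} and~\eqref{eq:uniform} give
\[
\|\widehat m-m\|\le(2C)^w\xi,\qquad
\|m^{-1}\|\le\exp\Big(\sum_X\|\kappa_X(\cG^{[B]})\|\Big)\le e^{C_0w}.
\]
For large enough $C_2$ we have $\|m^{-1}(\widehat m-m)\|\le1/2$. As $\mathfrak A$ is commutative,
\[
\sum_X\big\|\kappa_X(\widehat\cG^{[B]})-\kappa_X(\cG^{[B]})\big\|
=\big\|\log\big(1+m^{-1}(\widehat m-m)\big)\big\|\le C^w\xi.
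\]
For a fixed cell $v$, at most $C^w$ triples satisfy $v\in X\subseteq B\subseteq Y$ and $\ell(Y)\le w$. Each carries weight at most $s^w$ in the local norm. Adding the truncation error from Lemma~\ref{lem:linked}, we find
\[
\|\widehat\kappa-\kappa(\widetilde\cG)\|_\loc\le C_2^w\xi+(C_1s\eta)^{w+1}.
\]

Since $\eta\le\eta_*$, we have $C_1s\eta\le\sqrt\eta$. Choose
\[
w=\Big\lceil\frac{2\log(2/\epsilon)}{\log(1/\eta)}\Big\rceil,\qquad\xi=\frac{\epsilon}{2C_2^w}.
\]
Then the local error is at most $\epsilon$, and Lemma~\ref{lem:stability} gives the diamond-norm bound. Equation~\eqref{eq:shots} becomes $C^w\epsilon^{-2}\log(N/\delta)$. Processing one experiment takes $NC^w$ arithmetic operations. So do steps~3 and~4, if cumulants are computed from the recursion $\Phi|_A=\sum_{v\in X\subseteq A}\kappa_X(\Phi)\otimes\Phi|_{A\setminus X}$ for a fixed $v\in A$. Finally, $C^w=\Or(\epsilon^{-\nu})$ for a suitable constant $c_*$.
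\end{proof}

\subsection{Learning the Lindbladian}

Evolution for a short constant time is itself an operation with weak crosstalk. We learn it at a few times and differentiate by Chebyshev interpolation, as is done for scalar signals in Ref.~\cite{fst}.

\begin{theorem}[Learning a Lindbladian]
\label{thm:lindblad}
Under the hypotheses of Theorem~\ref{thm:gates}, there is a decomposition $\widetilde\cL=\sum_X\lambda_X$ into TA maps with $\|\lambda\|_\loc=\Or(1)$. Using $\widetilde\Or(\epsilon^{-2-\nu}\log(N/\delta))$ short experiments and total evolution time, and $N$ times that many arithmetic operations, one can compute $\widehat\cL=\sum_X\widehat\lambda_X$ such that, with probability at least $1-\delta$,
\[
\|\widehat\lambda-\lambda\|_\loc\le\epsilon
\qquad\text{and}\qquad
\|\cM^{-1}\widehat\cL\cM-\cL\|\le N\epsilon.
\]
In particular, every Hamiltonian and dissipative Pauli coefficient of $\widetilde\cL$ is learned to error $\epsilon$. Here the constants may also depend on $\eta$, and $\widetilde\Or$ hides powers of $\log(1/\epsilon)$.
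\end{theorem}

\begin{proof}
Use single-qubit cells and put $t_*=\eta^{\mathsf k}$. For complex $|t|\le t_*$, the map $e^{t\cL}$ has the form \eqref{eq:operation} with $\cE_Z=t\cL_Z$ and crosstalk $\eta$. Let $\kappa(t)$ be the family of cumulants of $e^{t\widetilde\cL}$. It is holomorphic in $t$. Equation~\eqref{eq:uniform} bounds the terms of Eq.~\eqref{eq:mobius} with $|Y|=1$, and Lemma~\ref{lem:linked} with $w=1$ bounds the rest. Hence $\|\kappa(t)\|_\loc\le C$ for $|t|\le t_*$.

At $t=0$, the single-site cumulants are identity maps and all others vanish. Differentiating Eq.~\eqref{eq:cumulants} for $A=V$ therefore gives $\widetilde\cL=\sum_X\lambda_X$ with $\lambda=\kappa'(0)$. Each $\lambda_X$ is TA, and Cauchy's estimate gives $\|\lambda\|_\loc\le C/t_*$.

Let $t_j=\frac{t_*}4(1-\cos(j\pi/n))$ for $j=0,\dots,n$. Let $c_j$ be the weights for which $p'(0)=\sum_jc_jp(t_j)$ for all polynomials of degree at most $n$. The $c_j$ alternate in sign, so taking $p$ to be the rescaled Chebyshev polynomial shows that $\sum_j|c_j|=4n^2/t_*$. Use Theorem~\ref{thm:gates} to estimate each $\kappa(t_j)$ to local error $\epsilon'$, with failure probability $\delta/(n+1)$, and set $\widehat\lambda=\sum_jc_j\widehat\kappa(t_j)$. The degree-$n$ Taylor polynomial of $\kappa$ has derivative $\lambda$ at $0$ and is within $C2^{-n}$ of $\kappa$ on $[0,t_*/2]$. Therefore
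\[
\|\widehat\lambda-\lambda\|_\loc\le\frac{4n^2}{t_*}\big(\epsilon'+C2^{-n}\big).
\]
Taking $n=\Or(\log(1/\epsilon))$ and $\epsilon'=\epsilon t_*/(8n^2)$ gives the stated accuracy and cost.

By Eq.~\eqref{eq:conjugation}, $\|\cM^{-1}\widehat\cL\cM-\cL\|\le\sum_XC_0^{|X|}\|\widehat\lambda_X-\lambda_X\|\le N\epsilon$. For the last claim, write a map as $\rho\mapsto\sum_{P,Q}\chi_{P,Q}P\rho Q$ in the Pauli basis. The dissipative coefficients are $\chi_{P,Q}$ and the Hamiltonian coefficients are $\mathrm{Im}\,\chi_{I,Q}$, for $P,Q\ne I$. Each $\chi_{P,Q}$ is an entry of the normalized Choi matrix in the Bell basis, so it is bounded by the diamond norm. Only sets $X$ containing the support of $Q$ contribute to it, and their total error is at most $\|\widehat\lambda-\lambda\|_\loc$.
\end{proof}

\subsection{Predicting arbitrary experiments}

All of these estimates are in the same gauge, so they can be composed.

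\begin{corollary}[Prediction]
\label{cor:predict}
Let $T\ge1$, and run the algorithms of Theorems~\ref{thm:gates} and~\ref{thm:lindblad} with accuracy $\epsilon/(2NT)$. If both succeed, the learned model predicts the joint distribution of all outcomes to $\ell_1$ error at most $\epsilon$, simultaneously for every adaptive experiment of length at most $T$.
\end{corollary}

\begin{proof}
Applying the gauge transformation $\cM^{-1}$ to the model does not change its predictions. Put $\theta=\epsilon/(2T)$. Assign cost $c=1$ to an operation and $c=t$ to an evolution for time $t$. After the transformation, each modeled step is within $e^{c\theta}-1$ of the true channel. For evolutions this follows from the Dyson series around the channels $e^{t\cL}$.

View an experiment as a decision tree, and each subtree as a map from operators, with the trace norm, to vectors of outcome weights, with the $\ell_1$ norm. We claim that a subtree whose branches cost at most $T'$ has error at most $e^{T'\theta}-1$. Suppose that its first step has cost $c$. The modeled step has norm at most $e^{c\theta}$, and the true continuations are contractions. By induction the error is at most
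\[
\big(e^{(T'-c)\theta}-1\big)e^{c\theta}+\big(e^{c\theta}-1\big)=e^{T'\theta}-1.
\]
For the whole tree this is $e^{\epsilon/2}-1\le\epsilon$.
\end{proof}

\section{Optimality of the accuracy exponent}

Crosstalk on about $\log(1/\epsilon)/\log(1/\eta)$ qubits is still visible at accuracy $\epsilon$, and it has exponentially many parameters in that number of qubits. This forces an exponent larger than $2$.

\begin{theorem}[Lower bound]
\label{thm:lower}
Fix $\mathsf d\ge2$, $r\le1/7$ and $0<\eta<1$. For every sufficiently small $\epsilon$ there is an $N=\Or(\log(1/\epsilon))$ with the following property. Suppose that, for every $N$-qubit device with crosstalk $\eta$, a protocol predicts all short experiments to $\ell_1$ error $\epsilon$ with probability at least $2/3$. Then it uses
\[
\Omega\big(\eta^2\,\epsilon^{-2-\log(3/2)/\log(1/\eta)}\big)
\]
experiments. This holds even if it is adaptive and has arbitrary trusted gates and measurements.
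\end{theorem}

\begin{proof}
Take a path of $N$ qubits, where $N$ is the largest integer with $\eta^N\ge20\epsilon$. For $g:\{0,1\}^{N-1}\to\{0,1\}$, let $\omega_g$ be the uniform mixture of the basis states $|x,g(x)\rangle$. We consider devices with ideal measurement that differ only in their preparation. It first produces $\rho^0_\sigma=\bigotimes_i(\frac14\psi_{\sigma_i}+\frac38I)$, for which $\|\cP_i^{-1}\|\le7$. It then applies the single crosstalk term $\cE_{[N]}[A]=\frac12\eta^N(\Tr[A]\omega_g-A)$. The prepared state is
\[
\rho^g_\sigma=(1-p)\rho^0_\sigma+p\,\omega_g,\qquad p=1-e^{-\eta^N/2}\in[5\epsilon,10\epsilon/\eta].
\]

By the Gilbert--Varshamov bound, there is a set of at least $\exp(2^{N-4})$ functions $g$ that pairwise differ on at least a quarter of their inputs. For any fixed $\sigma$, the corresponding distributions in the computational basis are at least $p/2>2\epsilon$ apart in $\ell_1$. A successful protocol therefore identifies $g$ within this set.

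Let $\bar\rho_\sigma=(1-p)\rho^0_\sigma+p2^{-N}I$, so that $\bar\rho_\sigma\succeq(3/8)^NI$. The relative entropy obeys the standard bound $S(\rho\|\bar\rho)\le\log\Tr[\rho^2\bar\rho^{-1}]\le\Tr[(\rho-\bar\rho)^2\bar\rho^{-1}]$. Since $\Tr[(\omega_g-2^{-N}I)^2]=2^{-N}$, we get
\[
S(\rho^g_\sigma\|\bar\rho_\sigma)\le p^2(4/3)^N.
\]
By data processing and the chain rule, $n$ adaptive experiments carry at most $np^2(4/3)^N$ nats of information about a uniformly random $g$ in the set. Fano's inequality requires at least $\frac232^{N-4}-\log2$ nats. Hence $n=\Omega((3/2)^N/p^2)$, which is the stated bound.
\end{proof}

For these system sizes, Corollary~\ref{cor:predict} with constant $T$ uses $\widetilde\Or(\epsilon^{-2-\nu})$ experiments. The lower bound uses only an experiment of length two, so the optimal exponent of $1/\epsilon$ for prediction at bounded length is $2+\Theta(1/\log(1/\eta))$.

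\section{Conclusion}

We have shown that weak local crosstalk can replace trusted control as the assumption behind scalable characterization. Below a constant threshold, the gauge freedom of an uncalibrated device is quasi-local. Its gates, measurements and Lindbladian can be learned up to that gauge from short experiments, with logarithmically many experiments in $N$ for local accuracy and polynomially many for diamond-norm accuracy.

Several problems remain open. We do not know how to find a completely positive representative of the learned orbit efficiently, which would allow the model to be run on a quantum computer. Our lower bound uses crosstalk of unbounded range, so the exponent $2$ may be attainable for strictly finite range. It would also be useful to learn the graph, to obtain a realistic threshold, and to combine patchwise estimation with the long sequences that GST uses to amplify small errors.

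\appendix
\section{Proofs of the lemmas on dilute maps}
\label{app:dilute}

We begin with a standard tree estimate for polymer models \cite{kp,fv}. Let $\Lambda$ be a finite set of \emph{pieces} $p$, each with a nonempty support $X_p\subseteq V$ and a weight $u_p\ge0$. For a tuple or set of pieces, the \emph{overlap graph} joins two entries whose supports intersect. Write $X_{\mathbf p}$ for the union of the supports in $\mathbf p$, and $\tau(\mathbf p)$ for the number of spanning trees of the overlap graph.

\begin{lemma}[Tree estimate]
\label{lem:tree}
Let $s\ge1$, and suppose that $\sum_{p:\,v\in X_p}(es)^{|X_p|}u_p\le1$ for every $v$.
\begin{enumerate}
\item For every $v$,
\[
\sum_{n\ge1}\frac1{n!}\sum_{\mathbf p\in\Lambda^n:\ v\in X_{\mathbf p}}s^{|X_{\mathbf p}|}\,\tau(\mathbf p)\prod_{j=1}^nu_{p_j}\le1.
\]
\item Let $\Phi=\sum_{F\subseteq\Lambda}\Psi(F)\otimes\bigotimes_{v\notin X_F}\phi_v$, with $\Psi(\varnothing)=1$. Suppose that each other $\Psi(F)$ is a TA map on $X_F$ of norm at most $\prod_{p\in F}u_p$. Suppose also that $\Psi(F\cup F')=\Psi(F)\otimes\Psi(F')$ whenever $X_F\cap X_{F'}=\varnothing$. Then $\Phi$ is $s$-dilute around $\phi$.
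\end{enumerate}
\end{lemma}

\begin{proof}
For part~1, absorb $s^{|X_p|}$ into $u_p$, so that we may take $s=1$. Let $T^{(h)}_p$ be the sum of $\frac1{n!}\prod_ju_{p_j}$ over all $n\ge0$, all tuples $(p,p_1,\dots,p_n)$, and all spanning trees of their overlap graph that have height at most $h$ when rooted at the first entry. Then $T^{(0)}_p=1$, and splitting a tree at its root gives
\[
T^{(h+1)}_p=\exp\Big(\sum_{p':\,X_{p'}\cap X_p\ne\varnothing}u_{p'}T^{(h)}_{p'}\Big).
\]
By induction, $T^{(h)}_p\le e^{|X_p|}$. Rooting each tree at an entry whose support contains $v$ bounds the required sum by $\sum_{p:\,v\in X_p}u_pe^{|X_p|}\le1$.

For part~2, split each $F$ into the components of its overlap graph. This gives Eq.~\eqref{eq:dilute}, where $W_Y$ is the sum of $\Psi(F)$ over connected $F$ with $X_F=Y$. A connected $F$ with $n$ pieces corresponds to $n!$ tuples with $\tau\ge1$, so part~1 bounds the weights.
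\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:dyson}]
Expand Eq.~\eqref{eq:operation} in a Dyson series around the crosstalk-free evolution, whose propagators are products of channels on cells. The pieces are the connected sets $Z$, and the support of $Z$ is the set of cells it meets. Let $\Psi(F)$ collect the terms that involve exactly the $\cE_Z$ with $Z\in F$, restricted to the cells in $X_F$. Each term with $F\ne\varnothing$ is TA, because its last crosstalk factor is followed only by TP maps. Summing over the interleavings of insertion times shows that $\Psi$ factorizes over disjoint supports. Since channels have norm $1$,
\[
\|\Psi(F)\|\le\prod_{Z\in F}\big(e^{\eta^{|Z|}}-1\big)\le\prod_{Z\in F}2\eta^{|Z|}.
\]
The sum in the hypothesis of Lemma~\ref{lem:tree} is at most $2\mathsf k\sum_{n\ge1}(e^2\mathsf ds\eta)^n\le1$, so part~2 of that lemma applies.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:closure}]
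\emph{Composition.} Take as pieces the weights of $\Phi$ together with those of $\Phi'$. Multiply the two expansions \eqref{eq:dilute}, and let $\Psi(F)$ be the term that uses exactly the pieces in $F$, restricted to $X_F$. Set $\Psi(F)=0$ if there is no such term. These maps factorize over disjoint supports and are TA for $F\ne\varnothing$. Each site of $X_F$ carries at most one background factor, so we can take $u_p=b^{|X_p|}\|W_p\|$. The sum in the hypothesis of Lemma~\ref{lem:tree} is at most $2/(4b)\le1$. This proves (a).

\emph{Marginals.} Work in the algebra $\mathfrak A$, where $J(\phi_v)=1+\phi_v=\exp(\phi_v)$ has inverse $1-\phi_v$. Applying $J$ to Eq.~\eqref{eq:dilute} gives
\[
J(\Phi)=\exp\Big(\sum_v\phi_v\Big)\sum_F\prod_{X\in F}\zeta_X,\qquad
\zeta_X=J(W_X)\prod_{v\in X}(1-\phi_v).
\]
The element $\zeta_X$ has norm at most $(4b)^{|X|}\|W_X\|$. Its components lie on subsets of $X$, and it has no scalar part because $W_X$ is TA. We use the Mayer expansion \cite[Chapter~5]{fv}, a formal identity in commuting variables:
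\[
\log\sum_F\prod_{X\in F}\zeta_X=\sum_{n\ge1}\frac1{n!}\sum_{X_1,\dots,X_n}\varphi(X_1,\dots,X_n)\,\zeta_{X_1}\cdots\zeta_{X_n}.
\]
Here $\varphi$ is the sum of $(-1)^{|E(H)|}$ over the connected spanning subgraphs $H$ of the overlap graph, and Penrose's inequality \cite{penrose} states that $|\varphi|\le\tau$. The series is finite in $\mathfrak A$ by nilpotency. By Eq.~\eqref{eq:J}, it equals $\sum_X\kappa_X(\Phi)-\sum_v\phi_v$. Each of its terms has components only on subsets of $X_1\cup\dots\cup X_n$. Part~1 of Lemma~\ref{lem:tree}, with $u_X=(4b)^{|X|}\|W_X\|$, therefore shows that the weights named in (b) satisfy the bound in Eq.~\eqref{eq:dilute}. They are TA, and Eq.~\eqref{eq:cumulants} is the required expansion of $\Phi|_B$. This proves (b).

\emph{Inverse.} Both $\phi^{-1}\Phi$ and $\Phi\phi^{-1}$ are $4ebs$-dilute around the identity. We therefore assume for now that $\Phi$ itself has this property, and we extend each $W_X$ by the identity. Weights on disjoint sets then commute.

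We use the inversion formula of Cartier and Foata and its refinement by Viennot \cite{cf,viennot}, and we include the short derivation. A \emph{heap} $h$ is a word $X_1\cdots X_n$ in nonempty subsets of $V$, taken up to exchanges of adjacent disjoint letters. Put $|h|=n$ and $W(h)=W_{X_1}\cdots W_{X_n}$. Every heap factors uniquely into connected heaps with disjoint supports.

A heap with $n$ letters corresponds to exactly $n!$ pairs consisting of a tuple of sets and an acyclic orientation of its overlap graph. A connected graph on $n$ vertices has at most $2^{n-1}\tau$ acyclic orientations. Indeed, their number is the value $\mathsf T(2,0)$ of the Tutte polynomial \cite{stanley}, which has nonnegative coefficients, degree $n-1$ in its first variable, and $\mathsf T(1,1)=\tau$. Let $\mu_Y$ be the sum of $\prod_j\|W_{X_j}\|$ over the connected heaps with support $Y$. Lemma~\ref{lem:tree}, with $u_X=2\|W_X\|$ and $bs$ in place of $s$, gives
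\begin{equation}
\label{eq:heaps}
\sum_{Y\ni v}(bs)^{|Y|}\mu_Y\le1.
\end{equation}
Hence $\Xi=\sum_h(-1)^{|h|}W(h)$ converges absolutely and is $bs$-dilute around the identity.

For $X\subseteq V$, let $\Phi^X$ be the expansion \eqref{eq:dilute} restricted to sets disjoint from $X$. Let $\mathrm{top}(h)$ be the set of letters that can be moved to the front of $h$. These letters are pairwise disjoint. A disjoint family $F$ can be factored off the front of $h$ exactly when $F\subseteq\mathrm{top}(h)$, and the remaining heap is then unique. Therefore
\begin{equation}
\label{eq:viennot}
\Phi^X\,\Xi=\sum_h(-1)^{|h|}W(h)\sum_{\substack{F\subseteq\mathrm{top}(h)\\ (\cup F)\cap X=\varnothing}}(-1)^{|F|}
=\sum_{\substack{h:\ \text{every letter of}\\ \mathrm{top}(h)\text{ meets }X}}(-1)^{|h|}W(h).
\end{equation}
For $X=\varnothing$ only the empty heap remains, so $\Xi=\Phi^{-1}$. Restoring the background multiplies the norm of a weight on $Y$ by at most $b^{|Y|}$. This proves (c).

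\emph{Conjugation.} We continue with the identity background. Every connected component of a heap in the last sum of Eq.~\eqref{eq:viennot} meets $X$. By Eq.~\eqref{eq:heaps},
\[
\|\Phi^X\Phi^{-1}\|\le\prod_{Y:\,Y\cap X\ne\varnothing}(1+\mu_Y)\le e^{|X|}.
\]
The same argument applies to the dilute map $\Phi^X$ and gives $\|\Phi^{X\cup U}(\Phi^X)^{-1}\|\le e^{|U|}$ for every $U$. Next, write $\Phi=\sum_F\big(\prod_{Y\in F}W_Y\big)\Phi^{X\cup(\cup F)}$, where $F$ runs over the disjoint families whose members all meet $X$. It follows that
\[
\|\Phi(\Phi^X)^{-1}\|\le\prod_{Y:\,Y\cap X\ne\varnothing}\big(1+e^{|Y|}\|W_Y\|\big)\le e^{|X|}.
\]
Since $\cN$ commutes with $\Phi^X$, we conclude that
\[
\|\Phi\cN\Phi^{-1}\|=\big\|\Phi(\Phi^X)^{-1}\,\cN\,\Phi^X\Phi^{-1}\big\|\le e^{2|X|}\|\cN\|.
\]
Reversing all products gives the same bound for $\Phi^{-1}\cN\Phi$. For a general background, write $\Phi=(\Phi\phi^{-1})\phi$ in the first case and $\Phi=\phi(\phi^{-1}\Phi)$ in the second. Conjugating $\cN$ by $\phi^{\pm1}$ preserves its support and multiplies its norm by at most $b^{2|X|}$. This proves (d).
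\end{proof}

\end{document}
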